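# A Short Proof of the Relation between Driver Sizing and Optimal Wire Sizing

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the *DS/WS relation* of Cong and Koh: under the weighted Elmore delay objective, every optimal wiresizing solution for a given driver is at least as wide, on every edge of the routing tree, as every optimal solution for a driver of strictly larger resistance. The proof places the two circuits side by side and gives the wider copy of each wire to the stronger driver. It requires no lemmas and uses only the two-term rearrangement inequality. The relation for combined delay and power minimization follows by shifting the driver resistance. When driver sizes are continuous and delay has positive weight, the same exchange also proves the companion relation between the load and the optimal driver sizes.

## 1 Introduction

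The size of a driver and the widths of the wires it drives are closely coupled. Widening a wire lowers its resistance but adds capacitance, and a strong driver charges the added capacitance more quickly than a weak one. One therefore expects a stronger driver to call for wider wires. It is less clear that this must hold on *every* edge, since the widths are discrete and the best width of each edge depends on the widths above and below it in the tree.

Cong and Leung [4] studied optimal wiresizing for a fixed driver under the Elmore delay model [5], and established the separability, monotone and dominance properties. Cong and He [2] later extended the dominance property to a wider class of sizing problems, and Chu and Wong [1] analyzed the convergence of local refinement for continuous widths. These results concern the solutions of one fixed instance.

Cong and Koh [3] compared the optimal solutions for two different drivers. Their main result, the DS/WS relation [3, Theorem 5], confirms the expectation above and underlies their algorithms for simultaneous driver and wire sizing. Their proof, the only published one known to us, uses five lemmas, the separability theorem and a reduction to single-stem trees.

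We prove the relation in full generality, directly from the definition of the delay, by a single exchange of wires. Both ingredients are classical. Replacing two optimal solutions by their componentwise maximum and minimum is the basic argument of Topkis's theory of submodular minimization [8] (see also Milgrom and Shannon [7]). The inequality we use is the two-term case of the rearrangement inequality [6, Chapter X]. Our contribution is to observe that if the delay is left as a sum of resistance–capacitance products, and the driver is counted as one more resistor, then this exchange puts every product in its best arrangement at once.

Section 2 states the model. Section 3 contains the entire proof of the DS/WS relation. Section 4 treats the combined delay and power objective. Section 5 compares the proof with earlier arguments, and Section 6 concludes.

## 2 Problem Formulation

We use the model of [3].

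### 2.1 Performance Optimization

Let $T$ be a routing tree, rooted at its source, with sinks $N_1,\dots,N_m$. Each sink has a fixed loading capacitance and a weight $\lambda_i\ge 0$, where $\sum_i\lambda_i=1$. A *wiresizing solution* $\mathcal W$ assigns to each edge $E$ a width $w_E$ from a given finite set of positive widths. The resistance and capacitance of $E$ are then

$$r_E=\frac{r_0}{w_E},\qquad c_E=c_0\,w_E+c_1,$$

where $r_0,c_0>0$ and $c_1\ge0$.

The source is driven by a chain of drivers with sizes $\mathcal D=\{d_1,\dots,d_k\}$, where $d_1=1$. A unit-size driver has resistance $R_{min}>0$, gate capacitance $C_g>0$ and diffusion capacitance $C_d$. The last driver thus has resistance $R_d=R_{min}/d_k$, and its own capacitance $C_d\,d_k$ contributes the constant delay $R_{min}C_d$.

Let $C_{IL}(\mathcal W)$ be the sum of all wire and sink capacitances in $T$, and let $C_E$ be the sum of those downstream of $E$. Let $P_i$ be the path from the source to $N_i$. The weighted Elmore delay from the last driver to the sinks is defined by [3, Eqns. (6) and (9)]

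$$t(R_d,\mathcal W)=R_{min}C_d+R_d\,C_{IL}(\mathcal W)+\sum_{i=1}^m\lambda_i\sum_{E\in P_i}r_E\left(\frac{c_E}{2}+C_E\right).\tag{1}$$

Apart from the constant, Eqn. (1) is a linear combination, with fixed non-negative coefficients, of products of one resistance (of the driver or a wire) and one capacitance (of a wire or a sink). We call these the *RC products*. For every edge $E$, the product $R_d\,c_E$ has coefficient 1.

The delay of the first $k-1$ drivers does not depend on $\mathcal W$, so it plays no part in wiresizing.

**Definition 1** *A wiresizing solution is* optimal for $R_d$ *if it minimizes $t(R_d,\cdot)$.*

**Definition 2** *$\mathcal W$* dominates *$\mathcal W'$ if $w_E\ge w'_E$ for every edge $E$. Likewise, $\mathcal D$* dominates *$\mathcal D'$ if $d_i\ge d'_i$ for every stage $i$.*

### 2.2 Performance and Power Optimization

This subsection is needed only in Section 4. The delay of the first $k-1$ drivers and the dynamic power dissipation are [3, Eqns. (3) and (19)]

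$$t_D(\mathcal D)=(k-1)R_{min}C_d+R_{min}C_g\sum_{i=1}^{k-1}\frac{d_{i+1}}{d_i},$$

$$Power(\mathcal D,\mathcal W)=p_0+p_1\sum_{i=2}^k d_i+fV_{dd}^2\,C_{IL}(\mathcal W).$$

Here $f>0$ is the switching frequency, $V_{dd}>0$ is the supply voltage, and the constants $p_0,p_1\ge0$ account for the capacitive and short-circuit dissipation of the drivers. For weights $\alpha,\gamma\ge0$, not both zero, the combined objective is

$$obj(\mathcal D,\mathcal W)=\alpha\,Power(\mathcal D,\mathcal W)+\gamma\,\bigl(t_D(\mathcal D)+t(R_d,\mathcal W)\bigr).\tag{2}$$

## 3 The DS/WS Relation for Performance Optimization

**Theorem 1 (DS/WS Relation [3, Theorem 5]):** *Let $T$ be any routing tree with one or more critical sinks. Let $\mathcal W$ be any optimal solution for $R_d$, and let $\mathcal W'$ be any optimal solution for $R'_d$. If $R_d<R'_d$, then $\mathcal W$ dominates $\mathcal W'$.*

**Proof:** Consider the two circuits $(R_d,\mathcal W)$ and $(R'_d,\mathcal W')$. At every edge $E$ with $w_E<w'_E$, swap the two wires between the circuits. The first circuit now has the stronger driver and the wider copy of every wire. Hence it has the *smaller* of every two corresponding resistances and the *larger* of every two corresponding capacitances.

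Fix an RC product. Let $\rho_1\le\rho_2$ be the values of its resistance in the two circuits, and let $\kappa_1\le\kappa_2$ be the values of its capacitance. The swap changes only which circuit holds which value. After the swap, the total of this product over the two circuits is $\rho_1\kappa_2+\rho_2\kappa_1$. Before the swap, it was either the same or $\rho_1\kappa_1+\rho_2\kappa_2$. Since

$$(\rho_1\kappa_1+\rho_2\kappa_2)-(\rho_1\kappa_2+\rho_2\kappa_1)=(\rho_2-\rho_1)(\kappa_2-\kappa_1)\ \ge\ 0,\tag{3}$$

the total has not increased.

If some edge $E$ was swapped, then the total of the product $R_d\,c_E$ has decreased by $(R'_d-R_d)\,c_0\,(w'_E-w_E)>0$. The sum of the two delays has then strictly decreased. This is impossible, because each circuit was already optimal for its own driver. So no edge has $w_E<w'_E$. □

The theorem does not assume that optimal solutions are unique, and for this reason the inequality $R_d<R'_d$ must be strict. For example, take a single edge with allowed widths $\{1,2\}$, sink capacitance 2, $r_0=c_0=1$, $c_1=0$ and $R_d=R'_d=1$. The delay is $w+2/w$ plus a constant, so $w=1$ and $w'=2$ are both optimal.

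## 4 Relations for Both Delay and Power Optimization

### 4.1 Optimal Wire Sizing for a Given Driver Chain

Cong and Koh also use the DS/WS relation under the combined objective [3, Section 4.1]. As they observe, the power term only changes a coefficient of the wiresizing problem. In our notation, it acts as an extra driver resistance.

**Theorem 2 (DS/WS Relation with Power):** *Fix $\alpha,\gamma\ge0$, not both zero. Let $\mathcal D$ and $\mathcal D'$ be driver chains whose last drivers have resistances $R_d<R'_d$. If $\mathcal W$ minimizes $obj(\mathcal D,\cdot)$ and $\mathcal W'$ minimizes $obj(\mathcal D',\cdot)$, then $\mathcal W$ dominates $\mathcal W'$.*

**Proof:** If $\gamma=0$, both solutions give every edge the minimum width. Otherwise, let $\delta=\alpha fV_{dd}^2/\gamma$. By Eqns. (1) and (2), the function $obj(\mathcal D,\cdot)$ differs from $\gamma\,t(R_d+\delta,\cdot)$ by a constant, and likewise for $\mathcal D'$. Apply Theorem 1 to $R_d+\delta<R'_d+\delta$. □

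### 4.2 Optimal Driver Sizing for a Given Load

The bound computation in [3] alternates between the DS/WS relation and a companion relation in the other direction. The same exchange proves the companion.

**Theorem 3 (WS/DS Relation [3, Theorem 12]):** *Fix $k$, $\alpha\ge0$ and $\gamma>0$, and let the sizes $d_2,\dots,d_k$ range over an interval of positive reals. Suppose that $\mathcal D$ minimizes $obj(\cdot,\mathcal W)$ and $\mathcal D'$ minimizes $obj(\cdot,\mathcal W')$. If $C_{IL}(\mathcal W)\ge C_{IL}(\mathcal W')$, then $\mathcal D$ dominates $\mathcal D'$.*

**Proof:** Write $d_{k+1}=C_{IL}(\mathcal W)/C_g$ and $d'_{k+1}=C_{IL}(\mathcal W')/C_g$. Up to an additive constant, $obj(\cdot,\mathcal W)$ is

$$\alpha p_1\sum_{i=2}^k d_i+\gamma R_{min}C_g\sum_{i=1}^k\frac1{d_i}\cdot d_{i+1},\tag{4}$$

and similarly for $\mathcal W'$. Swap the two drivers at every stage with $d_i<d'_i$. The first chain now has the larger $d_i$, and hence the smaller $1/d_i$, for every $1\le i\le k+1$. Over the two chains, the total of the first sum in Eqn. (4) is unchanged, and by Eqn. (3) the total of the second has not increased. Neither objective can have decreased, so the first chain is still optimal for $\mathcal W$.

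This optimum is unique. Indeed, in the variables $x_i=\log d_i$, the first sum is convex. The second sum is $\sum_i e^{x_{i+1}-x_i}$, which is strictly convex because $x_1=0$ and the differences therefore determine $x_2,\dots,x_k$. So the first chain has not changed, and no stage has $d_i<d'_i$. □

## 5 Comparison with Earlier Arguments

The proof of Theorem 1 in [3] also exchanges widths between two optimal solutions and adds the resulting inequalities. It first expands the delay into six terms in the widths, and then performs three different exchanges:

1. It exchanges the whole tree, to compare total wire areas (Lemma 1).
2. It exchanges a single edge, to handle the stem and to compare the areas below an edge that violates dominance (Lemmas 2–4).
3. It exchanges the subtree rooted at a first violating edge, to reach a contradiction for single-stem trees (Lemma 5).

Separability is invoked both in the third step and in the passage to general trees. A subtree may contain edges on which either solution is wider, so the effect of exchanging it has no evident sign. The first two steps are needed to find that sign. When exactly the violating edges are exchanged, whether or not they are connected, every term has the right sign individually. The expansion, the area comparisons, the ordering of the edges and separability all become unnecessary.

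Theorem 1 could also be deduced from the general theory in [7, 8]. One would verify that the delay is submodular in the widths and has strictly increasing differences in the widths and $R_d$, and then invoke a monotone selection theorem. Section 3 carries out the exchange behind that theorem directly. Since the driver is treated like any other resistor, the two verifications become the single inequality (3), and no lattice theory is needed.

## 6 Conclusion and Future Work

The DS/WS relation follows from one fact: a sum of two RC products is smallest when the smaller resistance is paired with the larger capacitance. Of the wire model, the proof of Theorem 1 needs only that $r_E$ is a non-increasing function of $w_E$ and that $c_E$ is a strictly increasing function of $w_E$. It therefore also covers edges of different lengths or on different layers, each with its own discrete or continuous set of widths, whenever optimal solutions exist.

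The proof does rely on the objective being a fixed weighted sum of sink delays, and on each capacitance depending on at most one width. It would be interesting to know which forms of the relation survive for the maximum sink delay, or for coupling capacitances that depend on the widths of neighboring wires.
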